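# When Does Factor Sharing in Federated LoRA Converge? A Sharp Server-Rate Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized federated low-rank adaptation (LoRA) often averages one factor and leaves the other on the client. Xu et al. proved that such training reaches a stationary neighborhood under arbitrary participation, provided that each round covers a fixed fraction of the gradient mass. Their neighborhood does not shrink with the local learning rate. We show that its removal is governed by an explicit threshold $\eta_\star$ on the server learning rate. Below $\eta_\star$, the unchanged algorithm drives the same error measure to zero at rate $O((ET)^{-1/2}+T^{-1})$, for $T$ rounds of $E$ local steps. Above $\eta_\star$, even noiseless training can circulate forever, with error at least two thirds of the trivial upper bound. We also remove the coverage condition. For any compact family of participation laws that reach every client, we give the threshold as a min–max formula and prove convergence below it. When rational laws are dense in the family, no floor-free bound holds above it. The threshold is infinite for every fixed sampling law, uniform or not.

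## I. Introduction

Large language models are commonly adapted to new tasks with data that cannot leave their owners. Federated learning [3] allows such data to be used where they are stored, and LoRA [2] makes this affordable by writing each weight update as a product $BA$ of two thin matrices. FedSA-LoRA [4] averages $A$ and personalizes $B$. FedAS-LoRA, due to Xu, Xiao, Qin, Feng, and Quek [1], chooses between Share-A/Local-B and Share-B/Local-A before training.

A central difficulty in both strategies is that an absent client does not stand still. Its local factor is frozen, but the shared factor moves, and this can raise its loss. Theorem 2 of [1] accounts for this effect through a bound of the form

$$
\frac1{NT}\sum_{t<T}\sum_{i=1}^N\mathbb E\|\nabla f_i(U_{t,i})\|_F^2\le O\Big(\frac1{\eta_\ell T}\Big)+\text{floor}.\tag{1}
$$

The floor stays positive as the local learning rate $\eta_\ell$ tends to zero. *Does this floor come from the analysis, or can partial participation prevent factor sharing from converging?*

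Both cases occur. A step on the local factor helps its owner and affects nobody else, whereas a step on the shared factor can harm other clients. We measure the worst possible harm by an interference index $\theta$ that depends only on the participation model. The two effects balance at the server learning rate

$$
\eta_\star=\frac{c}{C_P^2\,\theta},\tag{2}
$$

where $c$ is the alignment constant of [1] for the local update and $C_P$ bounds the local factor.

This paper makes the following contributions.

- **No floor below the threshold.** In the setting of [1], we prove an $O((ET)^{-1/2}+T^{-1})$ rate whenever $\eta_g<\eta_\star$. Only one of the two alignment inequalities is used, and bounded variance replaces bounded stochastic gradients (Theorem 1).
- **Failure above it.** When the minimum cohort size is $S\le N/3$ and the coverage fraction is below $S/N$, the threshold is exact. For every $\eta_g>\eta_\star$, there are smooth losses whose long-run error is at least $(1-S/N)G_{\max}^2$ (Theorem 2).
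- **A threshold without coverage.** We treat random, periodic, and adaptively changing participation through one formula (Theorem 1). We prove a matching converse in the small-step limit (Theorem 3).
- **Explicit cases.** Every server rate works under the uniform and non-uniform sampling schemes tested in [1]. We also compute the threshold for schedules that must visit every client once per block (Corollary 1).

## II. Related Work

### A. Convergence of Federated LoRA

FFA-LoRA [5] freezes one factor. FedSA-LoRA [4] trains both and states an $O(T^{-1/2})$ rate under full participation, assuming bounded and aligned factors. The closest work is [1], which treats either sharing side under partial participation, at the price of the floor in (1). We take the algorithm, the error measure, and the coverage condition from that paper.

FedTreeLoRA [6] analyzes a clustered design with bounded factors. FedPA-LoRA [7] and CFLoRA [8] obtain guarantees for different aggregation rules under random client sampling. In centralized training, Mu and Klabjan [9] and Wang, Liu, and Lui [10] bound the factor gradients without assuming bounded factors. We keep the norm bounds of [1]. By Theorem 2, the bound on the local factor cannot be dropped in that setting.

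### B. Partial Personalization and Irregular Participation

The training loop is an instance of simultaneous partial personalization, analyzed under uniform sampling by Pillutla et al. [11] and Chen et al. [12]. Mishchenko et al. [13] showed, for other algorithms and assumptions, that enough personalization can remove the bias caused by heterogeneity and asynchrony. Our positive result reflects the same principle, and our converses mark its limit for nonconvex losses.

For a single global model, irregular participation has been handled by amplification over windows [14], reweighting [15], and stored updates [16]. We borrow the window viewpoint from [14]. We also use the known fact that fixed non-uniform sampling optimizes a reweighted objective [15].

Our choice of client weights is a common diagonal Lyapunov problem, and the separation argument in Appendix D follows the classical approach to diagonal stability [17]. Cycles have been used to refute convergence of first-order methods by Goujaud, Dieuleveut, and Taylor [18], among others. We know of no earlier sharp convergence threshold for factor sharing.

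## III. Preliminaries and Motivation

This section fixes the protocol, examines the floor in (1), and isolates the term responsible for it.

### A. The Factor-Sharing Protocol

Client $i\in\{1,\dots,N\}$ has loss $f_i$ and adapter $U_i=P_iQ$, where $Q$ is shared and $P_i$ is local. For Share-A/Local-B, take $(P_i,Q)=(B_i,A)$. For Share-B/Local-A, transpose the adapter and take $(P_i,Q)=(A_i^\top,B^\top)$. All results therefore apply to both strategies.

The objective $F=\frac1N\sum_if_i(P_iQ)$ is bounded below by $F_\star$. Unmarked norms are Frobenius or Euclidean, and $\|\cdot\|_2$ is the spectral norm. Round $t$ proceeds as follows.

- **Selection.** A nonempty cohort $\mathcal S_t$ of size $S_t$ receives $Q_t$.
- **Local training.** Each member starts from $(P_{t,i},Q_t)$ and takes $E$ steps
$$(P,Q)\leftarrow(P-\eta_\ell\widehat GQ^\top,\;Q-\eta_\ell P^\top\widehat G),$$
where $\widehat G$ is a stochastic gradient of $f_i$ at $PQ$. It keeps its final local factor. Other clients keep their old ones.
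- **Aggregation.** The server sets $Q_{t+1}=Q_t+\frac{\eta_g}{S_t}\sum_{i\in\mathcal S_t}(Q_{t,i}^E-Q_t)$.

With $U_{t,i}=P_{t,i}Q_t$ and $G_{t,i}=\nabla f_i(U_{t,i})$, the error measure of [1] is

$$
\mathcal G_t=\frac1N\sum_{i=1}^N\|G_{t,i}\|^2.
$$

### B. Observation: The Known Floor Can Exceed the Trivial Bound

The assumptions of [1] give $\mathcal G_t\le G_{\max}^2$ directly. In the notation of that paper, the descent constant is at most $(c_A+c_B)\lambda\le2\lambda C_\star^2$, where $\lambda$ is the coverage fraction. Moreover,

$$
\mathcal R_{\rm sel}\ge\tfrac12\eta_\ell G_{\max}^2\big[1+(1+\eta_g)^2E^2C_\star^4\big]\ge\eta_\ell(1+\eta_g)EC_\star^2G_{\max}^2.
$$

If $S_t\ge S$, the floor in (1) is therefore at least

$$
\frac{(1+\eta_g)ES}{2\lambda N}\,G_{\max}^2.
$$

For the experimental values $E=10$, $\eta_g=1$, and $S/N=0.3$ of [1], this is at least $3G_{\max}^2$. A useful bound must track the sign of the shared update's effect as well as its size.

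### C. Interference Through the Shared Factor

A *participation law* $\pi$ is a probability distribution on nonempty cohorts. Its inclusion probabilities and aggregation weights are

$$
\alpha_i=\mathbb P_{\mathcal S\sim\pi}(i\in\mathcal S),\qquad w_i=\mathbb E_{\mathcal S\sim\pi}\frac{\mathbb 1\{i\in\mathcal S\}}{|\mathcal S|}.
$$

Note that $\sum_iw_i=1$. Write $H_i=P_i^\top G_i$. To first order, the loss of client $i$ changes at the rate

$$
-\alpha_i\|G_iQ^\top\|^2-\eta_g\Big\langle H_i,\sum_jw_jH_j\Big\rangle.
$$

Only the second term can be positive. The next lemma, a weighted form of Buzano's inequality [19], bounds its weighted sum over clients.

**Lemma 1.** *Let all $\alpha_i>0$, let $\mu$ be a positive probability vector, and define*

$$
\theta(\mu,\pi)=\frac12\left(\sqrt{\sum_i\frac{\mu_i}{\alpha_i}\,\sum_i\frac{w_i^2}{\mu_i\alpha_i}}-\sum_i\frac{w_i}{\alpha_i}\right).\tag{3}
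$$

*Then $\theta(\mu,\pi)$ is the smallest $\vartheta\ge0$ such that*

$$
\Big\langle\sum_i\mu_iH_i,\sum_iw_iH_i\Big\rangle\ge-\vartheta\sum_i\mu_i\alpha_i\|H_i\|^2\tag{4}
$$

*for all $H_1,\dots,H_N$. The constant is the same for scalars and for matrices.*

## IV. Method

We leave the algorithm unchanged and select its server rate from the participation model. We then prove that this selection suffices and cannot be relaxed.

### A. Threshold-Based Server-Rate Selection

Rounds are grouped into blocks of length $\tau$. The cohorts of a block are chosen at its start, by any randomized rule that may depend on the past. We consider two models.

**Model I (gradient-mass coverage [1]).** Here $\tau=1$. In every round, $S_t\ge S$ and

$$
\sum_{i\in\mathcal S_t}\|G_{t,i}\|^2\ge\lambda\sum_{i=1}^N\|G_{t,i}\|^2,
$$

where $\lambda\in(0,1]$. Taking $S=1$ leaves the cohort size unrestricted. Define

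$$
\chi=\sqrt{\frac{(N-S)(1-\lambda)}{S\lambda}},\qquad
\theta=\max_{0\le x\le1}x(\chi-x)=\begin{cases}\chi^2/4,&\chi\le2,\\ \chi-1,&\chi\ge2.\end{cases}\tag{5}
$$

**Model II (a family of laws).** Let $\Omega$ be a nonempty compact set of laws, each with all $\alpha_i>0$. Given the past, the expected empirical distribution of the $\tau$ cohorts in each block must belong to $\Omega$. No coverage condition is imposed. Define

$$
\theta_\mu=\max_{\pi\in\Omega}\theta(\mu,\pi),\qquad\theta=\inf_\mu\theta_\mu,\tag{6}
$$

where $\mu$ ranges over positive probability vectors.

In either model, $\eta_\star$ is given by (2), with $\eta_\star=\infty$ if $\theta=0$.

### B. Convergence Analysis

**Assumption 1 (Smoothness).** Each $f_i$ is $L$-smooth, in the usual sense that $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 (Gradients).** Given the past and the chosen cohorts, each stochastic gradient is unbiased and has variance at most $\sigma^2$. Also, $\|G_{t,i}\|\le G_{\max}$.

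**Assumption 3 (Factor bounds).** All iterates, including local ones, satisfy $\|P\|_2\le C_P$ and $\|Q\|_2\le C_Q$.

For a constant $c\in(0,C_Q^2]$, define the *alignment defect*

$$
\zeta_{t,i}=\big(\|G_{t,i}\|^2-c^{-1}\|G_{t,i}Q_t^\top\|^2\big)_+.
$$

Assumptions 2 and 3 of [1] imply ours, with $\sigma\le G_{\max}$ and zero defect. The constants are $(c,C_P)=(c_A,C_B)$ for Share-A/Local-B and $(c,C_P)=(c_B,C_A)$ for Share-B/Local-A. The two sharing sides thus have different thresholds.

Set

$$
C^2=C_P^2+C_Q^2,\qquad\ell=LC^2+G_{\max},\qquad K=8(1+\eta_g)^2\ell C^2.
$$

For $\eta_g<\eta_\star$, choose weights $\mu$ and a margin $\rho\in(0,c]$ as follows.

- In Model I, take $\mu_i=1/N$ and $\rho=\lambda(c-\eta_gC_P^2\theta)$.
- In Model II, take any $\mu$ with $\eta_gC_P^2\theta_\mu<c$, and set $\rho=(c-\eta_gC_P^2\theta_\mu)\,N\min_{i,\,\pi\in\Omega}\mu_i\alpha_i$.

Let $\Delta$ be the initial value of $\sum_i\mu_if_i(P_iQ)$ minus its infimum. In Model I, $\Delta\le F_0-F_\star$. It is finite in general, because setting the other local factors to zero shows that each $f_i(PQ)$ is bounded below.

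**Theorem 1.** *Let Assumptions 1–3 hold in Model I or Model II. Suppose that $\eta_g<\eta_\star$, that $\tau$ divides $T$, and that $\eta_\ell\le\rho/(2KNE\tau)$. Then*

$$
\frac1T\sum_{t<T}\mathbb E\,\mathcal G_t\le\frac{6\Delta}{\rho\,\eta_\ell ET}+\frac{7K\tau\sigma^2}{\rho}\,\eta_\ell+\frac{6c}{\rho}\,Z.\tag{7}
$$

*Here $Z=\frac1T\sum_{t<T}\mathbb E\sum_{i\in\mathcal S_t}\mu_i\zeta_{\underline t,i}$, where $\underline t$ is the first round of the block containing $t$.*

*Under the alignment assumption of [1], $Z=0$. In that case, the choice $\eta_\ell=\min\{\rho/(2KNE\tau),\sqrt{\Delta/(K\tau\sigma^2ET)}\}$ gives*

$$
\frac1T\sum_{t<T}\mathbb E\,\mathcal G_t\le\frac{13\sigma}{\rho}\sqrt{\frac{K\tau\Delta}{ET}}+\frac{12KN\tau\Delta}{\rho^2T}.\tag{8}
$$

The proof is in Appendix B. Unlike (1), the bound (8) tends to zero, and its leading term improves with the number of local steps. With exact gradients, the rate is $O(1/T)$.

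Some term like $Z$ is unavoidable without alignment, since there may be no shared rank-$r$ factor that lets all clients be stationary. Consider the least-squares loss $\|(W_i-BA_i)\Sigma_i^{1/2}\|^2$ with $B$ shared, and let $\Pi_{B_t}$ project onto the column space of $B_t$. If the nonzero singular values of $B_t$ are at least $\sqrt c$, then

$$
\zeta_{t,i}\le\|(I-\Pi_{B_t})\nabla f_i\|^2\le4\|\Sigma_i\|_2\,\|(I-\Pi_{B_t})W_i\Sigma_i^{1/2}\|^2.
$$

The defect is then controlled by the projection residual in Theorem 1 of [1], evaluated at the current shared factor.

### C. Sharpness of the Threshold

In both converses, fix any $E\ge1$, any $L,G_{\max},C_P>0$, and any $0<c<C_Q^2$. Call a run *regular* if it uses exact gradients, satisfies Assumptions 1–3, and has zero defect for every client in every round. The examples have rank two, and they extend to larger ranks and dimensions by padding with zeros.

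**Theorem 2.** *Consider Model I with $S\le N/3$ and $\lambda<S/N$, and let $\eta_g>\eta_\star$. There are losses and initial factors with the following property. For every sufficiently small $\eta_\ell$, some infinite deterministic participation sequence in Model I produces a regular run with $\inf_t\mathcal G_t>0$ and*

$$
\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathcal G_t\ge\Big(1-\frac SN\Big)\min\{G_{\max},L/\Lambda\}^2.\tag{9}
$$

*The constant $\Lambda>0$ does not depend on $L$, $G_{\max}$, or $\eta_\ell$.*

For large $L$, the worst-case floor thus jumps at $\eta_\star$ from zero to at least $\frac23G_{\max}^2$.

**Theorem 3.** *Consider Model II. Suppose that laws with rational probabilities are dense in $\Omega$, and let $\eta_g>\eta_\star$. There are a block length $\tau$, losses, initial factors, and constants $g_0,\mathcal T_0>0$ with the following property. For every $\mathcal T\ge\mathcal T_0$ and every $\eta_\ell$ small enough in terms of $\mathcal T$, some deterministic schedule in Model II of length $T=\tau\lceil\mathcal T/(\tau\eta_\ell)\rceil$ produces a regular run with*

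$$
\frac1T\sum_{t<T}\mathcal G_t\ge g_0.
$$

*If all probabilities in $\Omega$ are multiples of $1/\tau_0$, one may take $\tau=\tau_0$.*

Theorem 3 excludes every bound of the form $\epsilon_1(\eta_\ell T)+\epsilon_2(\eta_\ell)$ in which $\epsilon_1$ vanishes at infinity and $\epsilon_2$ vanishes at zero. It is weaker than Theorem 2, because it does not assert perpetual failure at a fixed $\eta_\ell$.

The proofs are in Appendices C and D. Both examples also satisfy the second alignment inequality of [1], and its Frobenius bounds with constants $\sqrt2C_P$ and $\sqrt2C_Q$. The threshold is therefore exact for spectral bounds and tight within a factor of two for Frobenius bounds.

## V. Case Studies

We report no experiments. Instead, we evaluate the threshold for common participation patterns.

**Corollary 1.** *In Model II, the following hold.*

1. *We have $\eta_\star=\infty$ if and only if all laws in $\Omega$ have the same aggregation weights $w$.*
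2. *If all cohorts have at least $S$ members and all $\alpha_i\ge\alpha_{\min}$, then*
$$\eta_\star\ge\frac{2c}{C_P^2}\sqrt{\frac{S\alpha_{\min}}N}.$$
3. *Suppose each round has one client, and $\Omega$ consists of the empirical laws of all blocks of $\tau\ge N$ rounds that contain every client. Then*
$$\theta=\frac12\left(\sqrt{(N-1)\tau+\frac{\tau}{\tau-N+1}}-N\right).$$

**Effect of client sampling.** Part 1 covers full participation, any fixed sampling law that reaches every client, and any periodic schedule that does so. In particular, under alignment, (8) holds at $\eta_g=1$ for both sampling schemes tested in [1], once empty rounds are discarded. The server does not need to know or correct the sampling probabilities.

**Effect of irregular schedules.** If every client appears once per block, part 2 applies with $\alpha_{\min}=1/\tau$. Part 3 and Theorem 3 show that the resulting order $(N\tau)^{-1/2}$ is correct for single-client rounds when $\tau\gg N$.

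**Effect of adversarial order.** Take $N=10$, $S=3$, and $\lambda<0.3$ in Model I. Then $\theta>4/3$, so $\eta_\star<3/4$ whenever $C_Q\le C_P$. The default rate $\eta_g=1$ can therefore fail under coverage alone, although it converges under fixed sampling.

## VI. Conclusion

We replaced the stationary-neighborhood guarantee for factor sharing by a threshold on the server learning rate. Below the threshold, the floor disappears without any change to the algorithm. Above it, our examples show that the floor belongs to the dynamics. A min–max formula extends the threshold to participation models with no coverage condition.

We have not settled the boundary case $\eta_g=\eta_\star$, or sharpness in Model I when $S>N/3$ or $\lambda\ge S/N$. Our examples use nonconvex losses and nonzero initial factors, so convexity or a particular initialization may permit larger server rates.

## Appendix A: Proofs of Lemma 1 and Corollary 1

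**Proof of Lemma 1.** Put $Y_i=\sqrt{\mu_i\alpha_i}\,H_i$, $a_i=\sqrt{\mu_i/\alpha_i}$, and $b_i=w_i/\sqrt{\mu_i\alpha_i}$. The left side of (4) is the quadratic form of $\frac12(ab^\top+ba^\top)$, applied entry by entry to $(Y_1,\dots,Y_N)$.

If the positive vectors $a$ and $b$ are parallel, this matrix is positive semidefinite and (3) is zero. Otherwise, its only negative eigenvalue is $\frac12(a^\top b-\|a\|\|b\|)=-\theta(\mu,\pi)$. ∎

**Proof of Corollary 1.** For part 1, $\theta_\mu$ is continuous in $\mu$. It tends to infinity at the boundary of the simplex, because all $w_i>0$ and $\sum_i\mu_i/\alpha_i\ge1$. Hence the infimum in (6) is attained. By the preceding proof, $\theta(\mu,\pi)=0$ exactly when $\mu=w$.

For part 2, take $\mu$ uniform. Since $w_i\le\alpha_i/S$, we have $\sum_iw_i^2/\alpha_i\le1/S$. Also $\sum_i1/\alpha_i\le N/\alpha_{\min}$. Thus $\theta\le\frac12\sqrt{N/(S\alpha_{\min})}$.

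For part 3, inequality (4) is linear in $\mu$, and $\Omega$ is invariant under permutations of the clients. Averaging over permutations shows that uniform $\mu$ is optimal. Since $w=\alpha$, formula (3) becomes $\frac12(\sqrt{\sum_i1/\alpha_i}-N)$. By convexity, the sum is largest when $N-1$ clients appear exactly once. ∎

## Appendix B: Proof of Theorem 1

**Smoothness in the factors.** Let $\Phi_i(P,Q)=f_i(PQ)$, so that $\nabla\Phi_i=(GQ^\top,P^\top G)$ with $G=\nabla f_i(PQ)$. Let $X=(P,Q)$ and $X'=(P',Q')$ satisfy the factor bounds, and suppose $\|G\|\le G_{\max}$. Then $\|P'Q'-PQ\|\le C\|X'-X\|$, and

$$
\nabla\Phi_i(X')-\nabla\Phi_i(X)=\big((G'-G)Q'^\top,\,P'^\top(G'-G)\big)+\big(G(Q'-Q)^\top,\,(P'-P)^\top G\big).
$$

Therefore

$$
\|\nabla\Phi_i(X')-\nabla\Phi_i(X)\|\le\ell\|X'-X\|.\tag{10}
$$

The factor bounds define a convex set. Integrating along the segment from $X$ to $X'$ gives

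$$
\Phi_i(X')\le\Phi_i(X)+\langle\nabla\Phi_i(X),X'-X\rangle+\tfrac\ell2\|X'-X\|^2.\tag{11}
$$

**Drift within a block.** Put $h=\eta_\ell E\tau$, $\nu=1+\eta_g$, and $s=\sigma/\sqrt E$. Since $\rho\le C^2$, the step condition gives

$$
KNh\le\rho/2,\qquad\nu h\ell\le1/(16N).\tag{12}
$$

Fix a block, and condition on the past and on its cohorts. Let $X_i=(P_i,Q)$, $G_i$, $H_i=P_i^\top G_i$, $\zeta_i$, and $\mathcal G$ denote the values at its start. Let $X_i^+$ be the state of client $i$ at its end. Put $\hat g=\max_i\|G_i\|$, so that $\hat g^2\le N\mathcal G$.

Let $R$ be the largest root-mean-square distance from $X_i$ to an iterate of client $i$ in the block, maximized over $i$. We include the local iterates at which gradients are evaluated, as well as $X_i^+$.

Each stochastic factor gradient is the sum of three terms:

- $\nabla\Phi_i(X_i)$, of norm at most $C\hat g$;
- a drift term, of root-mean-square norm at most $\ell R$ by (10);
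- a martingale difference, of second moment at most $C^2\sigma^2$.

Hence up to $E$ local steps produce a displacement of root-mean-square norm at most $\eta_\ell E(C\hat g+\ell R+Cs)$. A complete round, including aggregation, moves any client's state by at most $\nu$ times this amount. Thus $R\le\nu h(C\hat g+\ell R+Cs)$, and (12) yields

$$
R\le2\nu hC(\hat g+s).\tag{13}
$$

**Change in one client's loss.** Let $(\hat\alpha,\hat w)$ be the inclusion probabilities and aggregation weights of the block's empirical law. The martingale terms have mean zero, so

$$
\mathbb E[X_i^+-X_i]=-h\Big(\hat\alpha_iG_iQ^\top,\ \eta_g\sum_j\hat w_jH_j\Big)+b_i,\qquad\|b_i\|\le\nu h\ell R.
$$

Insert this into (11). By (13), the remainder is at most

$$
C\hat g\,\nu h\ell R+\tfrac\ell2R^2\le4\nu^2\ell C^2h^2(\hat g+s)^2\le Kh^2(N\mathcal G+s^2).
$$

For $\Psi=\sum_i\mu_i\Phi_i$, we obtain

$$
\mathbb E[\Psi^+-\Psi]\le-hM+Kh^2(N\mathcal G+s^2),\tag{14}
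$$

where

$$
M=\sum_i\mu_i\hat\alpha_i\|G_iQ^\top\|^2+\eta_g\Big\langle\sum_i\mu_iH_i,\sum_i\hat w_iH_i\Big\rangle.
$$

We now average over the cohorts, still conditioning on the past, and claim that

$$
\mathbb EM\ge\rho\,\mathcal G-c\,\mathbb E\sum_i\mu_i\hat\alpha_i\zeta_i.\tag{15}
$$

In both models we use $\|G_iQ^\top\|^2\ge c(\|G_i\|^2-\zeta_i)$ and $\|H_i\|\le C_P\|G_i\|$.

**Proof of (15) in Model I.** Let

$$
a^2=\sum_{i\in\mathcal S_t}\|G_i\|^2,\qquad u=\sum_{i\in\mathcal S_t}H_i,\qquad v=\sum_{i\notin\mathcal S_t}H_i.
$$

By Cauchy–Schwarz, $\|u\|=xC_P\sqrt{S_t}\,a$ for some $x\in[0,1]$. Coverage and $S_t\ge S$ give

$$
\|v\|\le C_P\sqrt{(N-S_t)(1-\lambda)/\lambda}\;a\le\chi C_P\sqrt{S_t}\,a.
$$

Hence

$$
S_t^{-1}\langle u+v,u\rangle\ge-x(\chi-x)C_P^2a^2\ge-\theta C_P^2a^2.
$$

It follows that $NM\ge(c-\eta_gC_P^2\theta)a^2-c\sum_{i\in\mathcal S_t}\zeta_i$. Since $a^2\ge\lambda N\mathcal G$, this proves (15).

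**Proof of (15) in Model II.** The quantity $M$ is linear in $(\hat\alpha,\hat w)$, whose conditional mean is the pair $(\alpha,w)$ of a law in $\Omega$. By Lemma 1,

$$
\mathbb EM\ge\sum_i\mu_i\alpha_i\big[(c-\eta_gC_P^2\theta_\mu)\|G_i\|^2-c\zeta_i\big].
$$

The definition of $\rho$ now gives (15).

**Summation.** Combine (12), (14), and (15), and telescope over the $T/\tau$ blocks:

$$
\frac\tau T\sum_{k<T/\tau}\mathbb E\,\mathcal G_{k\tau}\le\frac{2\Delta}{\rho\,\eta_\ell ET}+\frac{2Khs^2}\rho+\frac{2cZ}\rho.\tag{16}
$$

For any round $t$ in a block, Assumption 1 and (12)–(13) give the conditional bound

$$
\mathbb E\,\mathcal G_t\le2\mathcal G+2L^2C^2R^2\le2\mathcal G+16(\nu h\ell)^2(N\mathcal G+s^2)\le3\mathcal G+\frac{Khs^2}\rho.
$$

The last step uses $\nu\ell\le K/\rho$. Since $hs^2=\eta_\ell\tau\sigma^2$, combining this with (16) proves (7). Substituting the stated $\eta_\ell$ proves (8). ∎

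## Appendix C: Proof of Theorem 2

Both converses first design a closed path for each client and then fit a loss to it. We begin with the tools they share.

### Fitting a loss to a closed path

**Lemma 2.** *Let $\Gamma\subset\mathbb R^2$ be a smooth simple closed curve or the boundary of a square. Let $g:\Gamma\to\mathbb R^2$ be smooth and constant near any corner, with $\oint_\Gamma g\cdot du=0$. Then some $\phi\in C_c^\infty(\mathbb R^2)$ satisfies $\nabla\phi=g$ on $\Gamma$. Moreover, $\phi$ is affine in a planar neighborhood of every point near which $g$ is constant along $\Gamma$.*

*Proof.* Let $\psi$ be a primitive of $g\cdot du$ along $\Gamma$. For $u$ close to $\Gamma$, let $\hat u$ be a nearest point of $\Gamma$, and set

$$
\tilde\phi(u)=\psi(\hat u)+g(\hat u)\cdot(u-\hat u).
$$

Away from corners, $\hat u$ depends smoothly on $u$, and differentiation gives $\nabla\tilde\phi=g$ on $\Gamma$. Where $g$ is locally constant, so is $\psi(\hat u)-g\cdot\hat u$. There $\tilde\phi$ is affine and does not depend on the choice of nearest point. This covers the corners. Finally, multiply by a smooth cutoff equal to one near $\Gamma$. ∎

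### Embedding into LoRA

Since $\eta_gC_P^2\theta>c$, we can choose $\bar p\in(0,C_P)$ and $\bar q\in(\sqrt c,C_Q)$ such that

$$
\kappa=\bar q^2,\qquad\gamma=\eta_g\bar p^2,\qquad\gamma\theta>\kappa.\tag{17}
$$

For $x_i,y\in\mathbb R^2$ and small $\varepsilon>0$, put

$$
P_i=\bar p\,\mathrm{Diag}(\mathbf 1+\varepsilon x_i),\qquad Q=\bar q\,\mathrm{Diag}(\mathbf 1+\varepsilon y),\qquad u_i=x_i+y+\varepsilon\,x_i\odot y,
$$

where $\odot$ is the entrywise product. Given $\phi_i\in C_c^\infty(\mathbb R^2)$ and $a>0$, define

$$
f_i(U)=a\varepsilon\bar p\bar q\;\phi_i\Big(\frac{\mathrm{diag}\,U-\bar p\bar q\,\mathbf 1}{\varepsilon\bar p\bar q}\Big).\tag{18}
$$

This loss is bounded. It is $aL_\phi/(\varepsilon\bar p\bar q)$-smooth, where $L_\phi$ bounds the Hessians of the $\phi_i$. Its gradient at $P_iQ$ is $a\,\mathrm{Diag}(\nabla\phi_i(u_i))$, so the factors remain diagonal.

With $\delta=a\eta_\ell/(\varepsilon\bar p\bar q)$, a local step is exactly

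$$
x\leftarrow x-\delta\kappa(\mathbf 1+\varepsilon y)\odot\nabla\phi_i(u),\qquad y\leftarrow y-\delta\bar p^2(\mathbf 1+\varepsilon x)\odot\nabla\phi_i(u).\tag{19}
$$

We assign the duration $E\delta$ to a round.

Suppose the state $z=(x_1,\dots,x_N,y)$ and its local copies stay in a fixed bounded set. For small $\varepsilon$, the diagonal entries of $Q$ then lie in $[\sqrt c,C_Q]$, and those of $P_i$ lie in $[\bar p/2,C_P]$. Hence Assumption 3 holds and all defects vanish. The second alignment inequality of [1] holds with constant $\bar p^2/4$.

### The nominal cycle

Let

$$
\beta=\sqrt{\frac{S(1-\lambda)}{(N-S)\lambda}},\qquad\beta_0=\frac S{N-S}\Big(1+\frac\kappa\gamma\Big).
$$

The hypotheses give $\beta>1$ and $\chi=\beta(N-S)/S>2$. Thus $\theta=\chi-1$, and the inequality in (17) is equivalent to $\beta_0<\beta$. By decreasing $\bar p$ if necessary, we arrange that $1<\beta_0<\beta$. Fix $\beta_1\in(\beta_0,\beta)$ with

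$$
\Big(1-\frac SN\Big)\beta_1^2<\frac SN+\Big(1-\frac SN\Big)\beta_0^2.\tag{20}
$$

List all cohorts of size $S$ so that the first and last are disjoint, and give each duration one. In the interior of the list, insert one cohort of size $S+1$ with a small duration $\iota>0$.

A *lap* runs through this list four times, with directions $n=\mathbf e_1,\mathbf e_2,-\mathbf e_1,-\mathbf e_2$. In a phase with cohort $\mathcal S$ and direction $n$, prescribe

$$
\dot x_i=\kappa\,\mathbb 1\{i\in\mathcal S\}\,n,\qquad\dot y=\gamma n.\tag{21}
$$

This is the motion produced by (19) and aggregation when $\varepsilon=0$ and every participant has $\nabla\phi_i=-n$.

Denote the phase velocities by $V_j\in\mathbb R^{2N+2}$ and their durations by $d_j$. Opposite directions cancel, so $\sum_jd_jV_j=0$.

The $V_j$ also span $\mathbb R^{2N+2}$. To see this, consider one planar coordinate, and suppose $\kappa\sum_{i\in\mathcal S}\xi_i+\gamma\xi_0=0$ for every listed cohort. The cohorts of size $S$ force $\xi_1=\dots=\xi_N$. The cohort of size $S+1$ then forces $\xi=0$.

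### The losses

Start (21) from $z=0$. The point $x_i+y$ traces a square $\Gamma_i$. Its speed is $\kappa+\gamma$ while client $i$ participates and $\gamma$ otherwise. Call the closed segments traced during participation *active*.

As $\iota\to0$, the ratio of active to inactive length tends to $\beta_0$. Active segments on different sides do not meet, because the first and last cohorts are disjoint.

We can therefore choose smooth fields $g_i^-$ and $g_i^+$ on $\Gamma_i$, of norm at most one, with disjoint supports and constant near the corners, such that:

- $g_i^-=-n$ on a neighborhood in $\Gamma_i$ of each active segment of direction $n$, and $g_i^-$ vanishes outside slightly larger neighborhoods;
- $g_i^+=n$ on the inactive part of the side of direction $n$, except on a set of small length.

Set $g_i=g_i^-+b_ig_i^+$, with $b_i$ chosen so that $\oint_{\Gamma_i}g_i\cdot du=0$. As $\iota$ and the exceptional lengths tend to zero, $b_i\to\beta_0$. In the same limit, the lap average of $\frac1N\sum_i\|g_i\|^2$ tends to the right side of (20). Fix these quantities so that $\max\|g_i\|<\beta_1$ and the lap average exceeds $(1-S/N)\beta_1^2$.

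Apply Lemma 2 to obtain $\phi_i$. By compactness, there is $\varrho>0$ with two properties. Within distance $\varrho$ of $\Gamma_i$, we have $\|\nabla\phi_i\|\le\beta_1$. Within distance $\varrho$ of an active segment of direction $n$, we have $\nabla\phi_i=-n$.

### Keeping the discrete run on the cycle

Since the $V_j$ span, there are linear functionals $\xi_j$ with $z=\sum_j\xi_j(z)V_j$. Suppose a lap starts at a state $z$ with $\|z\|\le\varrho'$. Run phase $j$ for

$$
\Big\lfloor\frac{d_j-\xi_j(z)}{E\delta}\Big\rfloor
$$

rounds. This number is positive when $\varrho'$ and $\delta$ are small. Below, implied constants do not depend on $\varrho'$, $\varepsilon$, or $\delta$.

We show by induction over local steps that every gradient $\nabla\phi_i$ evaluated in the lap equals the current $-n$. Suppose this has held so far. By (19), each completed round of phase $j$ has moved the state by $E\delta(V_j+O(\varepsilon))$. A lap has $O(1/\delta)$ rounds. The current state and the local iterates are therefore within $O(\varrho'+\varepsilon+\delta)$ of the nominal segment of the current phase. When these three parameters are small, each participant's $u$ is within $\varrho$ of its active segment. This completes the induction.

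The lap ends at

$$
z+\sum_j(d_j-\xi_j(z))V_j+O(\varepsilon+\delta)=O(\varepsilon+\delta).
$$

Choose $\varrho'$ first. Then choose $\varepsilon$ and an upper bound on $\delta$ so that this endpoint has norm at most $\varrho'$. Starting from $z=0$, the argument repeats forever. There is no randomness, so the rule defines a deterministic participation sequence for each small $\eta_\ell$.

In every round, participants have gradient norm $a$, and the other clients have gradient norm at most $a\beta_1<a\beta$. The covered fraction is thus at least

$$
\frac S{S+(N-S)\beta^2}=\lambda,
$$

and $\mathcal G_t\ge a^2S/N$.

Each lap is uniformly close to the nominal lap, and the phase durations differ from the nominal ones by $O(\varrho'+\delta)$. If the three parameters are small enough, the average of $\mathcal G_t$ over every lap is therefore at least $(1-S/N)a^2\beta_1^2$.

Finally, put $\Lambda=L_\phi/(\beta_1\varepsilon\bar p\bar q)$ and $a=\beta_1^{-1}\min\{G_{\max},L/\Lambda\}$. Then Assumptions 1 and 2 hold, and (9) follows. ∎

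## Appendix D: Proof of Theorem 3

We use the embedding (17)–(19). Under a law $\pi$, its limiting equations in each planar coordinate are

$$
\dot x_i=-\kappa\alpha_i(1+\varepsilon y)g_i,\qquad\dot y=-\gamma\sum_jw_j(1+\varepsilon x_j)g_j,\tag{22}
$$

where $g_i$ is the corresponding coordinate of $\nabla\phi_i(u_i)$. We first treat $g\in\mathbb R^N$ as a free control.

At $\varepsilon=0$, the velocity of $u_i$ and the rate of change of $\phi_i$ are

$$
v_i(\pi,g)=-\kappa\alpha_ig_i-\gamma\,w^\top g,\qquad D_i(\pi,g)=g_i\,v_i(\pi,g).
$$

Call $(\pi,g)\in\Omega\times\mathbb R^N$ *forward* if all $v_i>0$. The pairs $(\pi,-\mathbf 1)$ and $(\pi,-\mathbf e_i)$ are forward, and

$$
D(\pi,-\mathbf e_i)=-(\kappa\alpha_i+\gamma w_i)\,\mathbf e_i.\tag{23}
$$

### A mixture that raises every loss

**Lemma 3.** *There are finitely many forward pairs $(\pi^k,g^k)$ with rational laws, and numbers $d_k>0$, such that every entry of $\sum_kd_kD(\pi^k,g^k)$ is positive.*

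*Proof.* All the required inequalities are strict, so by density we may ignore rationality. Suppose the claim fails. Then the convex hull of the vectors $D$ of forward pairs misses the open positive orthant. Separation gives a probability vector $\mu\ge0$ with $\mu^\top D\le0$ for all forward pairs.

We extend this inequality to all pairs. Since $D$ is even in $g$, we may assume $m=-\gamma w^\top g\ge0$. Then

$$
D_i=g_i(m-\kappa\alpha_ig_i).
$$

If $m=0$, all $D_i\le0$. If $m>0$, first cap each positive $g_i$ at $m/(2\kappa\alpha_i)$. This can only increase $-\gamma w^\top g$. Next, multiply the negative entries by a common factor in $(0,1]$ that restores the value $m$.

For fixed $m$, the displayed parabola increases up to $g_i=m/(2\kappa\alpha_i)$ and is maximal there. Hence no $D_i$ has decreased. The new pair has all $v_i\ge m/2$, so it is forward. Thus $\mu^\top D\le0$ for every pair.

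If some $\mu_j=0$, then $g=\mathbf 1-b\,\mathbf e_j$ gives $\mu^\top D>0$ for large $b$, because $w_j>0$. Therefore $\mu$ is positive. The inequality $\mu^\top D\le0$ now reads

$$
(\mu^\top g)(w^\top g)\ge-\frac\kappa\gamma\sum_i\mu_i\alpha_ig_i^2\qquad\text{for all }\pi\in\Omega,\ g\in\mathbb R^N.
$$

Lemma 1 gives $\theta\le\theta_\mu\le\kappa/\gamma$, which contradicts (17). ∎

### A pulse with no net change in any loss

Fix a rational law $\pi^0\in\Omega$. We build a *pulse* on an interval $[0,M]$, consisting of a smooth control $g(s)$ and a piecewise constant law $\pi(s)$.

1. On $[0,1]$, use $\pi^0$ and $g=-\omega(s)\mathbf 1$. Here $\omega$ is smooth, vanishes to all orders at $0$, is positive on $(0,1]$, and equals one near $1$.
2. Visit each pair $(\pi^k,g^k)$ of Lemma 3, and hold it for time $nd_k$, where $n$ is a large number.
3. Visit each pair $(\pi^0,-\mathbf e_i)$, and hold it for time $b_i$.
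4. On $[M-1,M]$, use $\pi^0$ and $g=-\omega(M-s)\mathbf 1$.

Each visit starts and ends at $g=-\mathbf 1$. It moves smoothly along the line segment to its target and back, in a fixed amount of time. The law changes only at times in $(1,M-1)$ near which $g=-\mathbf 1$.

Since $v$ is linear in $g$, every pair used on $(0,M)$ is forward. By compactness and homogeneity, $v_i\ge c_1\|g\|$ throughout the pulse, for some $c_1>0$.

By (23), the total change in the $i$th loss at $\varepsilon=0$ is

$$
J_i(b)=\int_0^Mg_iv_i\,ds=J_i^0+n\sum_kd_kD_i(\pi^k,g^k)-(\kappa\alpha_i^0+\gamma w_i^0)\,b_i,
$$

where $J_i^0$ does not depend on $n$ or $b$. Fix $n$ so large that $J$ has a zero $b^*$ with positive entries. On the box $\prod_i[b_i^*/2,2b_i^*]$, the function $J_i$ is positive on the $i$th lower face and negative on the $i$th upper face.

Now solve (22) from zero with this pulse and $\varepsilon>0$. Uniformly over the box, the solution is bounded and

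$$
\dot u_i=(1+\varepsilon y)\dot x_i+(1+\varepsilon x_i)\dot y=v_i+O(\varepsilon)\|g\|.
$$

For small $\varepsilon$, we thus have $\dot u_i>0$ on $(0,M)$. The continuous functions

$$
J_i^\varepsilon(b)=\int_0^Mg_i\dot u_i\,ds=J_i(b)+O(\varepsilon)
$$

also keep their signs on the faces.

The Poincaré–Miranda theorem [20] states that a continuous map from a box in $\mathbb R^N$ to $\mathbb R^N$ has a zero if, for each $i$, its $i$th component has opposite signs on the two $i$th faces. We may therefore fix a small $\varepsilon$ and holding times $b$ with $J^\varepsilon(b)=0$.

### Closing the orbit

The *reversed pulse* uses the control $-g(M-s)$ and the law $\pi(M-s)$. Since the right side of (22) is linear in the control, it retraces the pulse exactly.

Apply the following program with period $4(M-1)$:

- the pulse in the first planar coordinate, starting at time $0$;
- the pulse in the second coordinate, starting at time $M-1$;
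- the reversed pulse in the first coordinate, starting at time $2(M-1)$;
- the reversed pulse in the second coordinate, starting at time $3(M-1)$.

A coordinate has zero control outside its pulses. Consecutive pulses overlap only in their end intervals of length one, where both use $\pi^0$. Hence the law is well defined at all times, and we obtain a periodic solution of (22).

Each $u_i$ traces a closed planar curve $\Gamma_i$ with nonzero velocity. To see that it is simple, cut both axes at the values that the scalar pulse takes at times $1$ and $M-1$. The curve has four straight pieces and four turning pieces. These lie in the eight distinct outer cells of the resulting grid, and on each piece one coordinate is strictly monotone.

The law changes only on straight pieces where the control is locally constant, so such a change affects only the speed. Thus $\Gamma_i$ is smooth, and the control defines a smooth field on it. Its circulation is $4J_i^\varepsilon(b)=0$.

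Lemma 2 supplies functions $\phi_i$ whose gradients equal these fields. The periodic solution therefore solves (22) with the true gradients $\nabla\phi_i(u_i)$. Define $f_i$ by (18), with $a$ small enough for Assumptions 1 and 2, and initialize on the periodic solution.

### Passing to the algorithm

Let $\tau$ be a common denominator of the finitely many rational laws used. In each block, use a deterministic list of cohorts whose empirical distribution is the law prescribed at the block's starting time. This schedule belongs to Model II.

By (19), a block is an Euler step of length $\tau E\delta$ for (22), up to an error $O(\delta^2)$. On a bounded time interval, only boundedly many blocks contain a change of law, and each of these contributes an error $O(\delta)$. The vector fields are smooth. By the discrete Grönwall inequality, the iterates converge to the periodic solution as $\delta\to0$, uniformly on every bounded time interval. In particular, the run is regular on that interval when $\delta$ is small.

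Let $\bar g>0$ be the average of $\frac1N\sum_i\|\nabla\phi_i(u_i)\|^2$ over one period. The average over any interval containing a full period is at least $\bar g/2$. The $T$ rounds in the theorem last for time $TE\delta$, which tends to $aE\mathcal T/(\varepsilon\bar p\bar q)$ as $\eta_\ell\to0$.

Choose $\mathcal T_0$ so that this limit exceeds one period. For every $\mathcal T\ge\mathcal T_0$ and all sufficiently small $\eta_\ell$,

$$
\frac1T\sum_{t<T}\mathcal G_t\ge\frac{a^2\bar g}4=:g_0.
$$

This completes the proof. ∎
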